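# A Convexity Proof for L¹ Bandwidth Selection in Kernel Regression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limiting mean integrated absolute error of a kernel regression estimate is considered on an interval where the design density is bounded away from zero. Jhun (1988) showed that a unique bandwidth constant minimizes it, and that this constant is the zero of a strictly increasing function. A short proof is given by writing the error as an average of maxima of two convex functions. The proof needs no closed form for the normal integral and no second derivative. The leading bias coefficient is assumed not to vanish identically, a condition which is tacit in the original theorem and is necessary.

## 1. Introduction

Suppose that $(X_j,Y_j)$, $1\le j\le n$, are independent copies of a pair $(X,Y)$ with density $f(x,y)$, and write $g$ for the density of $X$. The estimate of $r(x)=E(Y\mid X=x)$ due to Nadaraya (1964) and Watson (1964) is

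$$r_n(x)=\sum_{j=1}^n Y_jK_h(x-X_j)\Big/\sum_{j=1}^n K_h(x-X_j),\qquad K_h(t)=h^{-1}K(t/h),$$

with $0/0=0$. Take $h=cn^{-1/5}$. Under the assumptions of Section 2, $n^{2/5}E\int_a^b|r_n-r|\,dx$ converges to

$$H(c)=\int_a^b E\,\big|c^2m(x)+c^{-1/2}s(x)Z\big|\,dx, \tag{1.1}$$

where $Z$ is standard normal, and $m$ and $s$ are the coefficients of the bias and the standard deviation. The theorem of Jhun (1988) says that $H$ has a unique minimizer, which is the only zero of the strictly increasing function $\Delta(c)=c^{3/2}H'(c)$. Here the case $m\equiv0$ must be excluded; see Remark 1.

Criteria of this form occur in density estimation in Devroye and Györfi (1985, Ch. 5) and Hall and Wand (1988), and again in regression in Wand (1990). Jhun expresses the integrand through the normal distribution function $\Phi$ and density $\phi$, differentiates twice, and checks the sign of $\Delta'$. The method of Hall and Wand, the closest other work, is shorter. In the present notation it amounts to evaluating the normal integral, differentiating, and collecting terms to obtain

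$$\Delta(c)=\int_a^b s\,\big[4y\{\Phi(y)-\tfrac12\}-\phi(y)\big]\,dx,\qquad y=c^{5/2}m/s,$$

and then examining the monotonicity and limits of this expression. Both methods get uniqueness from an explicit formula for the derivative.

In this paper those calculations are replaced by the identity

$$\tfrac12\big(|p+q|+|p-q|\big)=\max(|p|,|q|). \tag{1.2}$$

The identity is classical (see, for example, Pinelis, 2015), and only its use here is offered as new. It shows at once that $H$ is convex in $u=c^{-1/2}$. Existence and uniqueness then need no differentiation, and the monotonicity of $\Delta$ is the monotonicity of the slope of a convex function.

The whole proof is in Section 3 and starts from (1.1) alone. Section 2 specifies $m$ and $s$ and, so that no proposition of Jhun's is assumed, includes the standard verification that (1.1) is the limiting error.

## 2. Some Preliminaries

The assumptions are those of Jhun (1988):

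(A.1) $f(x,y)\le C_1(1+x^2+y^2)^{-5/2}$.

(A.2) $r$ and $g$ have two continuous derivatives.

(A.3) $K$ is a symmetric probability density with $K(t)\le C_2(1+t^2)^{-3}$.

Denote by $F$ the class of densities satisfying (A.1) and (A.2). Throughout, $g\ge\rho>0$ on the compact interval $[a,b]$. With $K_2=\int t^2K(t)\,dt$ and $\|K\|^2=\int K^2(t)\,dt$, put

$$m=K_2\Big(\frac{r''}{2}+\frac{r'g'}{g}\Big),\qquad s^2(x)=\|K\|^2\,\frac{\operatorname{Var}(Y\mid X=x)}{g(x)}. \tag{2.1}$$

The coefficients printed in Jhun's paper are instead

$$m=K_2\,\frac{(rg)''-1}{2g},\qquad s^2(x)=\|K\|^2\,E[(Y-1)^2\mid X=x]\,g(x). \tag{2.2}$$

The Proposition below shows that (2.1) is the pair belonging to $r_n$, but the Theorem covers both. Indeed, by (A.1) the functions $M_k(x)=\int|y|^kf(x,y)\,dy$, $0\le k\le3$, are bounded. So for either pair $m$ is continuous and $s$ is bounded on $[a,b]$. Also $s>0$, since the conditional law of $Y$ has a density.

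**Proposition.** Assume (A.1)–(A.3) and $g\ge\rho>0$ on $[a,b]$. For each $c>0$ and $h=cn^{-1/5}$, we have $n^{2/5}E\int_a^b|r_n-r|\,dx\to H(c)$, with $m$ and $s$ as in (2.1).

**Proof.** All bounds below are uniform in $x\in[a,b]$. Let $T_n=n^{2/5}\{r_n(x)-r(x)\}$ and

$$N_n=n^{-3/5}\sum_j\{Y_j-r(x)\}K_h(x-X_j),\qquad D_n=n^{-1}\sum_jK_h(x-X_j),$$

so that $T_n=N_n/D_n$ when $D_n>0$.

The function $w(z)=\{r(z)-r(x)\}g(z)$ is bounded, is $C^2$, and vanishes at $x$. Hence $|w(x+t)-tw'(x)|\le Ct^2$ for all real $t$. By the symmetry of $K$ and dominated convergence, $EN_n$ is bounded and

$$EN_n=c^2h^{-2}\int K(t)\,w(x+ht)\,dt\to\tfrac12c^2K_2w''(x)=c^2g(x)m(x).$$

Next,

$$\operatorname{Var}N_n=c^{-1}\iint K^2(t)\{y-r(x)\}^2f(x+ht,y)\,dy\,dt-n^{-1}(EN_n)^2 .$$

This is bounded, and it tends to $c^{-1}g^2(x)s^2(x)$ at each Lebesgue point of $M_2$. The third absolute moments of the terms of $N_n$ add up to $O(n^{-4/5}h^{-2})=o(1)$, so Lyapunov's central limit theorem applies at these points.

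Further, $ED_n\to g(x)$ uniformly, and Hoeffding's inequality gives

$$P(|D_n-ED_n|>\varepsilon)\le2\exp(-2\varepsilon^2c^2n^{3/5}/C_2^2).$$

Thus, for almost every $x$, $T_n$ converges in law to $c^2m(x)+c^{-1/2}s(x)Z$. Also $P(D_n<\rho/2)$ decreases faster than any power of $n$.

Finally, $|r_n|\le\max_j|Y_j|$, and $E|Y|^{5/2}<\infty$ by (A.1), so $E|T_n|^{5/2}=O(n^2)$. By Hölder's inequality,

$$ET_n^2\le4\rho^{-2}EN_n^2+(E|T_n|^{5/2})^{4/5}\,P(D_n<\rho/2)^{1/5}=O(1).$$

Therefore $E|T_n|$ is bounded and converges for almost every $x$ to the integrand of (1.1). Bounded convergence completes the proof. ■

## 3. Results

Now let $m$ and $s>0$ be any integrable functions on $[a,b]$, and define $H$ by (1.1). The function $\psi(y)=E|y+Z|$ is 1-Lipschitz, and it is differentiable because $Z$ has no atoms. So $H(c)=c^{-1/2}\int_a^b s\,\psi(c^{5/2}m/s)\,dx$ may be differentiated under the integral sign, and

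$$\Delta(c):=c^{3/2}H'(c)=-\frac12\int_a^b s\,\psi\Big(\frac{c^{5/2}m}{s}\Big)dx+\frac52\,c^{5/2}\int_a^b m\,\psi'\Big(\frac{c^{5/2}m}{s}\Big)dx. \tag{3.1}$$

For the pair (2.2), this is exactly the function $\Delta(f,c)$ in Jhun's equation (2.6); the factor $c^{-2/3}$ printed just before that equation should read $c^{-3/2}$. The right side of (3.1) is displayed only to make this identification.

**Theorem.** Let $m$ and $s>0$ be integrable on $[a,b]$, with $m$ not almost everywhere zero. Then $H$ has exactly one minimizer $c^*$ in $(0,\infty)$. The function $\Delta$ is strictly increasing, and $c^*$ is its only zero.

In particular, in the setting of Section 2 and with either (2.1) or (2.2), these conclusions hold for every $f\in F$ for which $m\not\equiv0$ on $[a,b]$.

**Proof.** Put $G(u)=H(u^{-2})$ for $u>0$. Since $Z$ and $-Z$ have the same law, (1.2) gives

$$G(u)=\int_a^bE\max\big\{\,|m(x)|\,u^{-4},\ s(x)|Z|\,u\,\big\}\,dx. \tag{3.2}$$

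For each $(x,Z)$ the maximum is convex in $u$, because both entries are. Given $v>0$, it equals the strictly convex function $|m(x)|u^{-4}$ on all of $(0,v]$ whenever $s(x)|Z|v^5<|m(x)|$. Such pairs $(x,Z)$ have positive measure, since $m\ne0$ on a set of positive measure and every neighborhood of $0$ has positive probability for $Z$. Hence $G$ is strictly convex on every $(0,v]$, and so on $(0,\infty)$.

The first entry in (3.2) forces $G(u)\to\infty$ as $u\to0$, and the second does so as $u\to\infty$. Thus $G$, and with it $H$, has exactly one minimizer.

Finally, $H(c)=G(c^{-1/2})$ gives

$$\Delta(c)=-\tfrac12\,G'(c^{-1/2}).$$

As $G'$ is strictly increasing, so is $\Delta$. It vanishes at the minimizer of $H$, and therefore nowhere else. ■

**Remark 1.** The condition on $m$ excludes only cases in which the conclusion is false. If $m=0$ almost everywhere, then $H(c)$ is a positive multiple of $c^{-1/2}$ and has no minimizer. This can happen within $F$. Let $Y=r(X)+e$, where $X$ and $e$ are independent standard normal variables and $r$ is smooth with compact support. Then $r=0$ gives $m\equiv0$ in (2.1), while $r(x)g(x)=x^2/2$ on $[a,b]$ gives $m\equiv0$ in (2.2). Jhun uses the condition tacitly in asserting that $H(c)\to\infty$ as $c\to\infty$.

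**Remark 2.** Formula (3.2) also supplies a starting interval for bisection. Put $A=\int_a^b|m|\,dx$, $B=E|Z|\int_a^bs\,dx$ and $c_0=(B/A)^{2/5}$. Then

$$\max(Ac^2,Bc^{-1/2})\le H(c)\le Ac^2+Bc^{-1/2}.$$

So $H(c^*)\le H(c_0)\le2Ac_0^2=2Bc_0^{-1/2}$, and the lower bound at $c^*$ yields

$$c_0/4\le c^*\le\sqrt2\,c_0 .$$

**Remark 3.** The proof of existence and uniqueness uses only three properties of $Z$: it is symmetric, $0<E|Z|<\infty$, and $P(|Z|<\varepsilon)>0$ for every $\varepsilon>0$. With the same hypotheses on $m$ and $s$, the measure $dx$ may be replaced by any σ-finite measure, which allows weighted errors. The powers $c^2$ and $c^{-1/2}$ may be replaced by $c^p$ and $c^{-q}$ with $p,q>0$, on taking $u=c^{-q}$. The asymptotic clustering criterion of Casa, Chacón and Menardi (2019) is an example with a discrete measure, $p=2$ and $q=3/2$, provided its bias coefficients are not all zero.
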